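# The Exact Complexity of Window Stability in Graphs and Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A window-stability objective asks that the average reward in a sliding window of length $W$ stays between two bounds. Brázdil, Forejt, Kučera and Novotný proved that, with unary numbers, solving these objectives is PSPACE-hard for games and NP-hard for graphs. We show that the two problems are EXPTIME-complete and PSPACE-complete, respectively. With binary numbers they are 2EXPTIME-complete and EXPSPACE-complete, already for one fixed game and one fixed graph. The lower bounds need only the rewards 0 and 1 and a lower bound on the average. In the unary case they persist under an additive error of $W^{1-\varepsilon}$ in the window total, for every fixed $\varepsilon>0$. In contrast, for 0/1 rewards, unary $W$ and a window checked at every step, the error $W/\log W$ is attainable in polynomial time. We also give nearly matching bounds on the memory of permissive strategy schemes.

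## 1 Introduction

Games on finite graphs model a controller that interacts with an environment, and rewards attached to the states measure how well the controller performs. The usual measure is the mean payoff of a run. It says nothing about any bounded period of time: a server with a good average throughput may still stall for long stretches.

To exclude such behaviour, Brázdil, Forejt, Kučera and Novotný [3] introduced *window-stability objectives*. A window of $W$ steps is opened every $D$ steps, and the average reward in each window has to lie in an interval $[\mu,\nu]$. They showed that all winning strategies are described by a finite *permissive strategy scheme*, whose size is exponential in $W/D$. The resulting algorithm takes exponential time for unary numbers and doubly exponential time for binary numbers.

Their main lower bound [3, Theorem 12] is PSPACE-hardness for games and NP-hardness for graphs with unary numbers. For binary numbers they obtain EXPTIME-hardness for games [3, Theorem 9]. This leaves a gap in all four cases, and we close all four.

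| | Lower bound in [3] | This paper |
|---|---|---|
| Graphs, unary | NP-hard | PSPACE-complete |
| Games, unary | PSPACE-hard | EXPTIME-complete |
| Graphs, binary | NP-hard | EXPSPACE-complete |
| Games, binary | EXPTIME-hard | 2EXPTIME-complete |

The reduction in [3] uses the window as a read-only memory: a truth assignment is chosen once and has to be repeated forever. We turn the window into a rewritable tape. The tape works even if only a lower bound on the rewards is imposed, and the game does not need to know its length.

**Our contribution.**

(A) We prove the completeness results in the table (Theorems 7 and 8). Hardness holds for one-dimensional rewards in $\{0,1\}$, $D=1$ and $\nu=1$. The objective then just says "visit marked states at least $T$ times in every $W$ consecutive steps". In the binary case the game or graph is fixed, and $W$ is the only input.

(B) We show that approximation is as hard as exact solution. For 0/1 rewards, $D=1$ and unary $W$, it is EXPTIME-hard (PSPACE-hard for graphs) to tell whether all window totals can be kept in $\{T,T+1\}$, or cannot even be kept at or above $T-W^{1-\varepsilon}$. Both sides of this gap are close to optimal. With a single admissible total the problem is in PSPACE (in NP for graphs), and with error $W/\log W$ it is in P (Section 4).

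(C) For $k$-dimensional rewards bounded by $R$, we reduce the memory of permissive schemes from $W(RW)^{kW/D}$ [3, Theorem 5] to $2D(RD+1)^{kW/D}$, and show that the base $RD+1$ is optimal (Theorem 2). For $k=R=D=1$, the bound $W^{W+1}$ becomes $2^{W+1}$, which is tight up to a factor $O(W)$.

(D) The ratio $W/D$ is identified in [3] as the source of hardness. For games we confirm this without any complexity assumption. One fixed game requires deterministic time exponential in $W$, and unary instances of length $|I|$ with $W/D\le\ell$ require time $|I|^{\Omega(\ell)}$ (Theorem 9).

**Related work.** The closest work is [3]. From it we take the notion of a permissive scheme, its construction as a greatest fixed point, and the observation that neighbouring windows compare rewards lying $W$ steps apart.

In the window mean-payoff objectives of Chatterjee, Doyen, Randour and Raskin [5], a window may close early, as soon as its average is high enough. One-dimensional games of that kind are solvable in polynomial time for unary window lengths. By (A), fixing the length of the window exactly makes the one-sided problem EXPTIME-complete. Feeken and Fränzle [7] study synthesis under constraints of the form "at least $k$ times in $l$ own moves", and give heuristics against an exponential state space. Local stability in Markov decision processes is studied in [8].

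Our intermediate problem is a variant of the tiling games of Chlebus [6]. Unconditional polynomial lower bounds for games were derived from the time hierarchy theorem by Adachi, Iwata and Kasai [1]. Our approximation algorithm uses the sliding-window summary of Ben Basat, Einziger, Friedman and Kassner [2].

## 2 Preliminaries

A *game* $G=(S,(S_\Box,S_\Diamond),E)$ is a finite directed graph $(S,E)$ without dead ends, whose states are divided between Player $\Box$ and Player $\Diamond$. It is a *graph* if $S_\Diamond=\emptyset$. A *run* is an infinite path, and an *objective* is a set of runs. A *strategy* of a player selects a successor after each finite path ending in a state of that player. A strategy of $\Box$ *achieves* an objective in $s$ if the objective contains every run from $s$ consistent with the strategy.

Let $\varrho:S\to\{0,\dots,R\}^k$ be a reward function, where $R\ge1$, and let $D$ divide $W$. The *window total* of a run $s_0s_1\cdots$ at position $t$ is
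$$\mathit{tot}_t=\sum_{i=t}^{t+W-1}\varrho(s_i).$$
The run satisfies the *window-stability objective* $\Phi=(W,D,\varrho,\mu,\nu)$, where $\mu,\nu\in\mathbb Q^k$, if $\mu W\le \mathit{tot}_t\le\nu W$ for all $t\in\{0,D,2D,\dots\}$. A *multi-objective* is a finite conjunction of such objectives. When $k=1$ and $\varrho$ is clear, $\mathrm{Win}_{W,D}[a,b]$ denotes the objective with $\mu=a/W$ and $\nu=b/W$.

An *instance* $(G,s,\Phi)$ asks whether $\Phi$ is achievable in $s$. Numbers are written in binary unless stated otherwise. Rewards are *Boolean* if $k=R=1$. As in [3], an instance is *small* if $k=1$ and none of $W$, $D$, $R$ and the reduced numerators and denominators of $\mu,\nu$ exceeds $|S|$. For small instances, the unary and binary encodings are polynomially equivalent.

Time bounds refer to deterministic multi-tape Turing machines, and logarithms are binary. We use Savitch's theorem, the time hierarchy theorem, and two results of Chandra, Kozen and Stockmeyer [4]:

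- alternating polynomial time equals PSPACE;
- $\mathrm{ASPACE}(f)=\mathrm{DTIME}(2^{O(f)})$ for space-constructible $f(m)\ge m$.

By adding a clock and compressing the tape, we may assume that a deterministic or alternating machine with such a space bound has one tape, uses at most $f(m)$ cells, and halts on every branch. Inputs are non-empty binary words.

## 3 The Complexity of Window-Stability Objectives

Section 3.1 gives the upper bounds, and Section 3.2 the matching lower bounds.

### 3.1 Solving Games with Window-Stability Objectives

Following [3], a *strategy scheme* consists of

- a finite set $\mathit{Mem}$ of memory elements;
- an update function $\mathit{Up}:S\times \mathit{Mem}\to \mathit{Mem}$;
- a partial function $\mathit{Init}:S\rightharpoonup \mathit{Mem}$;
- a set $\mathit{Const}(s,m)$ of successors of $s$, for all $s\in S_\Box$ and $m\in \mathit{Mem}$.

A path $s_0s_1\cdots$ *follows* the scheme if $m_0=\mathit{Init}(s_0)$ is defined and, with $m_{i+1}=\mathit{Up}(s_i,m_i)$, we have $s_{i+1}\in \mathit{Const}(s_i,m_i)$ whenever $s_i\in S_\Box$. The sets $\mathit{Const}(s_i,m_i)$ met along such paths must be non-empty. A strategy is *admitted* in $s$ if all paths from $s$ consistent with it follow the scheme. The scheme is *permissive* for an objective if, in every state, it admits exactly the strategies that achieve the objective. A *finite-memory strategy* is given by a scheme in which all sets $\mathit{Const}(s,m)$ are singletons.

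A *monitor* is a finite set $\mathit{Mem}$ with an initial element $m_0$ and a *partial* update function $\mathit{Up}$. It accepts a run if all updates along the run are defined. The next lemma isolates the fixed-point argument of [3]. An *operation* means an update or a lookup of a memory element.

**Lemma 1.** *A monitor with $M$ elements yields a permissive scheme with $M$ memory elements for the set of runs it accepts. The scheme is computable with $O(|E|\cdot M)$ operations.*

*Proof.* Consider the safety game on $S\times \mathit{Mem}$ in which $(s,m)$ is unsafe if $\mathit{Up}(s,m)$ is undefined, and otherwise has the successors $(s',\mathit{Up}(s,m))$ for $(s,s')\in E$. The winning region $X$ of $\Box$ is computable in linear time.

Put $\mathit{Init}(s)=m_0$ if $(s,m_0)\in X$. For $(s,m)\in X$ with $s\in S_\Box$, let $\mathit{Const}(s,m)$ consist of the successors $s'$ with $(s',\mathit{Up}(s,m))\in X$. This set is non-empty. Complete $\mathit{Up}$ and $\mathit{Const}$ arbitrarily. A strategy wins a safety game exactly when all its outcomes stay in the winning region, which here means that it is admitted. ∎

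**Theorem 2.** *Let $\ell=W/D$ and $V=(RD+1)^k$.*

1. *For every game, the objective $(W,D,\varrho,\mu,\nu)$ has a permissive scheme with at most $2DV^\ell$ memory elements, computable with $O(|E|\cdot DV^\ell)$ operations.*
2. *For all $k,R,D,\ell\ge 1$, there are a graph with $(R+1)^k$ states and an objective with these parameters for which every permissive scheme has at least $V^\ell/\big((R+1)(RW+1)\big)^k$ memory elements.*

*Proof.* Cut the run into blocks of length $D$. The total reward of a block, or of a prefix of a block, takes at most $V$ values. The monitor stores the position modulo $D$, the total of the unfinished block, and a list of the totals of at most $\ell-1$ preceding blocks.

When a block ends, its total is appended to the list. If the list now has $\ell$ entries, the update is defined only if their sum lies between $\mu W$ and $\nu W$, and the oldest entry is dropped. This monitor accepts exactly the runs satisfying the objective. It has at most $DV(1+V+\dots+V^{\ell-1})\le 2DV^\ell$ elements, so Lemma 1 gives item 1.

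Item 2 is a counting argument, given in Appendix A. ∎

**Corollary 3.** *Achievability of window-stability multi-objectives is in 2EXPTIME for games and in EXPSPACE for graphs. If every ratio $W/D$ is at most the length of the input, it is in EXPTIME for games and in PSPACE for graphs.*

*Proof.* Take the product of the monitors of the conjuncts. Each contributes $O(k\ell\log(RD+1))$ bits to a memory element. The total number of bits is at most exponential, and it is polynomial under the additional assumption. For games, apply Lemma 1. For graphs, guess step by step a path to a cycle in the product of the graph and the monitor, and apply Savitch's theorem. ∎

These memberships can also be derived from the construction in [3]. Our main task is to show that they are optimal.

### 3.2 Matching Lower Bounds for Window-Stability Objectives

We reduce from a game in which $\Box$ keeps rewriting a word of fixed length. For words $u,v\in\Sigma^N$, let $u\otimes v$ be the word of pairs $(u[1],v[1])\cdots(u[N],v[N])$.

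**Definition 4.** A *row system* $\mathcal A=(\Sigma,Q,\delta,F,q_0,C)$ is a complete deterministic automaton over $\Sigma\times\Sigma$, with states $Q$, transition function $\delta$, accepting set $F$ and initial state $q_0$, together with a non-empty set $C\subseteq Q$. It is *solitaire* if $|C|=1$.

At *width* $N\ge1$ it is played as follows. First $\Box$ chooses $u_0\in\Sigma^N$, and then rounds $j=0,1,\dots$ follow. If $j\ge1$, round $j$ begins with $\Diamond$ choosing $q_j\in C$. In every round, $\Box$ then chooses $u_{j+1}\in\Sigma^N$. She wins the play if $\delta^*(q_j,u_j\otimes u_{j+1})\in F$ for all $j\ge 0$. We say that $\Box$ *wins $\mathcal A$ at width $N$* if she has a winning strategy.

The usual encoding of configurations gives the next lemma, which is proved in Appendix B.

**Lemma 5.** *Let $M$ be an alternating machine with space bound $f$, in the form described in Section 2.*

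1. *From an input $x$ one can compute in polynomial time a row system $\mathcal A_x$ with $O(|x|)$ states, over an alphabet depending only on $M$, with the following property. For every $N\ge f(|x|)+2$, Player $\Box$ wins $\mathcal A_x$ at width $N$ iff $M$ accepts $x$.*
2. *There is a single row system $\mathcal A_M$ with the following property. For every $x$ and every $N\ge f(|x|)+2$ whose binary expansion belongs to $1x10^*$, Player $\Box$ wins $\mathcal A_M$ at width $N$ iff $M$ accepts $x$.*

*If $M$ is deterministic, these systems are solitaire.*

All remaining results of this section rest on the following reduction. Note that the game it produces does not depend on the width.

**Proposition 6.** *Let $\mathcal A$ be a row system, $g\ge0$ an integer, and $L=|\Sigma|\cdot(g+2)$. In time polynomial in the size of $\mathcal A$ and in $g$, one can construct a game $G(\mathcal A,g)$ with Boolean rewards and a state $s$ such that the following holds. Let $N\ge1$, let $D$ divide $8L$, and put*
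$$W=8L(8N+2),\qquad T=W/2-2L.$$

1. *If $\Box$ wins $\mathcal A$ at width $N$, then $\mathrm{Win}_{W,D}[T,T+1]$ is achievable in $s$.*
2. *If $\mathrm{Win}_{W,D}[T-g,W]$ is achievable in $s$, then $\Box$ wins $\mathcal A$ at width $N$.*

*If $\mathcal A$ is solitaire, then $G(\mathcal A,g)$ is a graph.*

We describe the idea here and give the complete proof in Appendix B. Allow negative rewards for the moment. A run is a sequence of *rows*, each consisting of a marker followed by pairs of rewards $h,-h$. We call $h$ a *height*. Complete pairs cancel. Hence a window that starts in the middle of a pair measures the difference between its height and the height one window length later.

*The window fixes the length of a row.* A marker is a very high pair with a large negative sum. A window that starts inside a marker must end inside another one, and it cannot afford a complete marker in between. So each row is exactly one window long.

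*The window copies data.* A letter $a\in\{1,\dots,n\}$ is represented by the heights $(g+2)a$ and $(g+2)(n-a)$. Changing the letter lowers one of them by at least $g+2$, which violates the lower bound.

*Data can be rewritten slowly.* Each row has two tracks. While one track holds the old word, the new word grows on the other by one unit of height per row. When both are at full height, the game runs $\mathcal A$ on them. Then the old word shrinks by one unit per row, and an extra unit of reward in the marker pays for the decrease. An honest player therefore produces only two different window totals.

We can now prove the main results.

**Theorem 7.** *Fix $\varepsilon\in(0,1)$. Given a game with Boolean rewards, a state $s$, and integers $0\le T<W\le|S|$, it is EXPTIME-hard to distinguish between the following cases:*

- *$\mathrm{Win}_{W,1}[T,T+1]$ is achievable in $s$;*
- *$\mathrm{Win}_{W,1}[T-\lfloor W^{1-\varepsilon}\rfloor,W]$ is not achievable in $s$.*

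*For graphs the same problem is PSPACE-hard. Consequently, solving small instances is EXPTIME-complete for games and PSPACE-complete for graphs. This holds already for Boolean rewards and $D=1$, under either of the restrictions $\nu=1$ and $\nu-\mu=1/W$.*

*Proof.* Let $M$ be an alternating machine with a polynomial space bound $f$ that accepts an EXPTIME-complete language. Given $x$, take $\mathcal A_x$ from Lemma 5 and put
$$N=f(|x|)+2,\qquad \kappa=8|\Sigma|(8N+2),\qquad g=(2\kappa)^{\lceil1/\varepsilon\rceil}.$$
Apply Proposition 6 with $D=1$. Then $W=\kappa(g+2)\le2\kappa g\le g^{1+\varepsilon}$, and so $W^{1-\varepsilon}\le g$. All these numbers are polynomial in $|x|$. We ensure $W\le|S|$ by adding isolated states of $\Box$ with self-loops.

If $M$ accepts $x$, item 1 of Proposition 6 gives the first case. Otherwise item 2 gives the second. For graphs, start from a deterministic polynomial-space machine for a PSPACE-complete language.

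Both $\mathrm{Win}_{W,1}[T,W]$ and $\mathrm{Win}_{W,1}[T,T+1]$ are achievable in the first case, and neither is achievable in the second. Together with Corollary 3, this proves completeness. ∎

**Theorem 8.** *For every integer $g\ge0$ there are a game with Boolean rewards, a state $s$ and a constant $c$ with the following property. Given an even $W$ in binary, and writing $T=W/2-c$, it is 2EXPTIME-hard to distinguish between the following cases:*

- *$\mathrm{Win}_{W,1}[T,T+1]$ is achievable in $s$;*
- *$\mathrm{Win}_{W,1}[T-g,W]$ is not achievable in $s$.*

*The same holds with a graph in place of the game and EXPSPACE in place of 2EXPTIME. Consequently, solving window-stability objectives, and also multi-objectives, is 2EXPTIME-complete for games and EXPSPACE-complete for graphs.*

*Proof.* Let $M$ be an alternating machine that accepts a 2EXPTIME-complete language in space $2^{p(m)}$, where $p$ is a polynomial. Fix the game $G(\mathcal A_M,g)$ and put $c=2L$.

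Given $x$, let $N$ be the number with binary expansion $1x10^{p(|x|)}$. Then $N\ge2^{p(|x|)}+2$, and the binary expansion of $W=8L(8N+2)$ is computable in polynomial time. By Lemma 5 and Proposition 6, the first case holds if $M$ accepts $x$, and the second holds otherwise.

For graphs, use a deterministic machine for an EXPSPACE-complete language. Membership follows from Corollary 3. ∎

The same reduction shows that the exponent $W/D$ in Theorem 2 is necessary for every algorithm that solves games, up to a constant factor.

**Theorem 9.**

1. *There are a game with Boolean rewards, a state $s$ and constants $c,\gamma>0$ such that achievability of $\mathrm{Win}_{W,1}[W/2-c,W]$ in $s$ cannot be decided in time $O(2^{\gamma W})$.*
2. *There is $\gamma>0$ such that, for every sufficiently large $\ell$, small game instances $I$ with Boolean rewards, $\nu=1$ and $W/D\le\ell$ cannot be solved in time $O(|I|^{\gamma\ell})$.*
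3. *There are a graph with Boolean rewards, a state $s$ and a constant $c$ such that, for infinitely many $W$, the objective $\mathrm{Win}_{W,1}[W/2-c,W]$ is achievable in $s$, but every finite-memory strategy achieving it has $2^{\Omega(W)}$ memory elements.*

*Proof.* For item 1, the time hierarchy theorem gives a language in $\mathrm{DTIME}(4^{2^m})\setminus\mathrm{DTIME}(2^{2^m})$. It is accepted by an alternating machine $M$ in space $2^m$. Take $G(\mathcal A_M,0)$ and $c=2L$.

For $x$ of length $m$, let $N$ have the binary expansion $1x1$. Then $2^m+2\le N<2^{m+2}$, and so $W\le80LN<320L\cdot2^m$. The objective is achievable iff $M$ accepts $x$. An algorithm with $\gamma=1/(320L)$ would thus decide the language in time $O(2^{2^m})$, a contradiction.

For item 2, take a language in $\mathrm{DTIME}(4^m)\setminus\mathrm{DTIME}(2^m)$ and an alternating machine $M$ accepting it in space $m$. Fix $N$. For $x$ of length $m$, put $z=\lceil(m+2)/N\rceil$. Let $\mathcal A'_x$ be the system over the alphabet $\Sigma^z$ that performs $z$ transitions of $\mathcal A_x$ at once. Playing $\mathcal A'_x$ at width $N$ is the same as playing $\mathcal A_x$ at width $zN\ge m+2$. So $\Box$ wins iff $M$ accepts $x$.

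Apply Proposition 6 to $\mathcal A'_x$ with $g=0$ and $D=8L$. Take the objective $\mathrm{Win}_{W,D}[T,W]$, and pad the game to make the instance small. Then $W/D=8N+2$.

For fixed $N$, the construction time and the length of the instance are $O((m|\Sigma|^z)^d)$, where $d$ does not depend on $N$. Since $z\le m/N+3$, both are $O(2^{\alpha m/N})$, where $\alpha=d\log|\Sigma|+1$ does not depend on $N$ either.

Put $\gamma=1/(9\alpha)$ and $N=\lfloor(\ell-2)/8\rfloor$. For large $\ell$ we have $N\ge\max\{\alpha,\ell/9\}$. An algorithm with running time $O(|I|^{\gamma\ell})$ would then decide the language in time $O(2^m)$, a contradiction.

Item 3 uses the details of the reduction and is proved in Appendix B. ∎

## 4 The Limits of the Hardness Gap

Theorem 7 allows two window totals in positive instances, and an error $W^{1-\varepsilon}$ in negative ones. We first observe that two totals cannot be replaced by one, unless PSPACE = EXPTIME (for graphs, unless NP = PSPACE).

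**Proposition 10.** *For $D=1$, $\mu=\nu$ and unary $W$, achievability is in PSPACE for games and in NP for graphs.*

*Proof.* We have $\mathit{tot}_{t+1}-\mathit{tot}_t=\varrho(s_{t+W})-\varrho(s_t)$. So a run satisfies the objective iff $\mathit{tot}_0=\mu W$ and its reward sequence has period $W$.

An alternating machine plays $s_0\cdots s_{W-1}$ and checks $\mathit{tot}_0$. What remains is a safety game on $S\times\mathbb Z_W$, started in $(s_{W-1},W-1)$. Its second component counts steps, and $(s',i)$ is safe iff $\varrho(s')=\varrho(s_i)$. This game is solvable in polynomial time. The machine thus runs in polynomial time, and for graphs it makes no universal choices. ∎

Next we show that the error cannot be raised to $W/\log W$. The monitor below is the rounding summary of [2].

**Theorem 11.** *Consider a game with Boolean rewards and an integer $1\le B\le W$. With $O(|E|\cdot B^2\cdot2^{W/B})$ operations one can compute a scheme that admits every strategy achieving $\mathrm{Win}_{W,1}[a,b]$, and admits only strategies achieving $\mathrm{Win}_{W,1}[a-5B,b+5B]$.*

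*In particular, for unary $W\ge2$ one can distinguish in polynomial time whether the window totals can be kept in $[a,b]$, or cannot be kept in $[a-W/\log W,\ b+W/\log W]$.*

*Proof.* For a run, put
$$P_t=\sum_{i<t}\varrho(s_i),\qquad y_j=\lfloor P_{jB}/B\rfloor,\qquad m=\lfloor W/B\rfloor,\qquad Y_j=B(y_{j+m}-y_j).$$
Let $jB\le t<(j+1)B$. Then $(j+m)B\le t+W<(j+m+2)B$. Hence $0\le P_t-By_j<2B$ and $0\le P_{t+W}-By_{j+m}<3B$, which gives
$$-2B<\mathit{tot}_t-Y_j<3B.$$
Let the monitor check that $a-3B<Y_j<b+2B$ for all $j$. By the last display, it accepts every run whose totals lie in $[a,b]$, and all totals of an accepted run lie in $[a-5B,b+5B]$.

The increments $y_{i+1}-y_i$ belong to $\{0,1\}$. After $t$ steps, with $j=\lfloor t/B\rfloor$, it suffices to store $t\bmod B$, the number $P_t-By_j$, and the last $\min\{j,m\}$ increments. This gives at most $2B^2\cdot2^{m+1}$ elements, and Lemma 1 applies.

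For the last claim, take $B=\lfloor W/(5\log W)\rfloor$. If $B\ge1$, then $W/B\le10\log W$, and the bound is polynomial. If $B=0$, then $W$ is bounded by a constant and we use Theorem 2. ∎

# Technical Appendix

## A Proofs for Section 3.1

**Proof of Theorem 2, item 2.** Take the complete graph, with self-loops, on $S=\{0,\dots,R\}^k$, and let $\varrho$ be the identity. Each of the $V^\ell$ sequences $\beta$ of $\ell$ block totals is realized by some path $w_\beta$ of length $W$. The sum of such a sequence takes at most $(RW+1)^k$ values. So some vector $T$ is the sum of at least $V^\ell/(RW+1)^k$ sequences, which we call *good*.

Put $\mu=\nu=T/W$. A run satisfies this objective iff its sequence of block totals is $\beta^\omega$ for a good $\beta$. In a graph every run is the outcome of a strategy. Hence the runs that follow a permissive scheme are exactly the runs that satisfy the objective.

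For each good $\beta$, consider the state and the memory element at position $W$ of $w_\beta^\omega$. If two good sequences $\beta\ne\beta'$ gave the same pair, then $w_\beta w_{\beta'}^\omega$ would follow the scheme, although it violates the objective. Therefore $|S|\cdot|\mathit{Mem}|\ge V^\ell/(RW+1)^k$. ∎

## B Proofs for Section 3.2

**Proof of Lemma 5.** Place the tape between end markers $\vdash$ and $\dashv$. We may assume that every non-halting configuration has a 0-successor and a 1-successor, which may coincide. Write a configuration as the content of the tape, with the control state attached to the scanned cell. Let $\Sigma$ be the resulting alphabet.

For item 1, the automaton is the disjoint union of three automata, with initial states $q_0$, $c_0$ and $c_1$. From $q_0$ it accepts $u\otimes v$ iff $v$ is an initial configuration with tape content in ${\vdash}\,x\,{\sqcup}^*{\dashv}$. This needs $O(|x|)$ states. From $c_d$ it accepts $u\otimes v$ iff one of the following holds:

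- $u$ is an existential configuration and $v$ is one of its successors;
- $u$ is a universal configuration and $v$ is its $d$-successor;
- $u$ is an accepting configuration and $v=u$.

A step changes only the neighbourhood of the head, so these conditions are checked by finite automata depending only on $M$. Put $C=\{c_0,c_1\}$, or $C=\{c_0\}$ if $M$ is deterministic.

At width $N\ge f(|x|)+2$, Player $\Box$ must choose the initial configuration as $u_1$. From then on the players play the acceptance game of $M$, and $\Box$ can continue forever iff no rejecting configuration is reached. Since every branch halts, she wins iff $M$ accepts $x$.

For item 2, let $M'$ be the following machine, started on ${\vdash}\,{\sqcup}^{N-2}{\dashv}$. It deterministically counts the cells to obtain $N$ in binary, which fits between the markers because $N\ge5$. It deletes the leading 1, the trailing zeros, and the 1 preceding those zeros. This leaves $x$, on which it runs $M$. Apply the construction above to $M'$, with initial tape content in ${\vdash}\,{\sqcup}^*{\dashv}$. The resulting system depends on neither $x$ nor $N$. ∎

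**Proof of Proposition 6.** Let $\Sigma=\{1,\dots,n\}$ and $H=g+2$, so that $L=nH\ge g+2$. We first build a game $G'$ with integer rewards in $[-4L,4L]$, and analyse its windows of length $w=8N+2$. At the end we make the rewards Boolean.

*The construction.* A *control* is a triple $(e,p,q)\in\{0,1\}\times\{1,\dots,2L\}\times Q$, and $p$ is its *phase*. There are two tracks, numbered 0 and 1. Under the control $(e,p,q)$:

- track $e$ is *old* and has the *level* $\lambda_e=\min\{2L-p,\,L\}$;
- track $1-e$ is *new* and has the level $\lambda_{1-e}=\min\{p,\,L\}$;
- the *bonus* $\beta$ is $0$ if $p\le L$, and $1$ if $p>L$.

For every control $c$, the game $G'$ has the following states:

- $\mathit{open}(c)$, with reward $2L$;
- $\mathit{close}(c)$, with reward $\beta-4L$;
- $\mathit{cell}(c,a_0,a_1,r)$, for $a_0,a_1\in\Sigma$ and $1\le r\le8$.

The cell states with $r=1,\dots,8$ have the rewards $h_1,-h_1,h_2,-h_2,h_3,-h_3,h_4,-h_4$, where the *heights* are
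$$h_1=\min\{\lambda_0,Ha_0\},\qquad h_2=\min\{\lambda_0,H(n-a_0)\},$$
$$h_3=\min\{\lambda_1,Ha_1\},\qquad h_4=\min\{\lambda_1,H(n-a_1)\}.$$
All heights lie in $[0,L]$. On a track of level $L$, the letter $a$ has exactly the heights $Ha$ and $H(n-a)$. There is also an initial state $s'$ with reward $2L$, which we count as an open state.

The edges are as follows.

1. The state $s'$ leads to $\mathit{close}(0,1,q_0)$.
2. The state $\mathit{open}(e,1,q)$ leads to $\mathit{close}(e,1,q')$ for every $q'\in C$. For $p>1$, the state $\mathit{open}(e,p,q)$ leads to $\mathit{close}(e,p,q)$.
3. The state $\mathit{close}(c)$ leads to $\mathit{cell}(c,a_0,a_1,1)$ for all $a_0,a_1$. For $r<8$, the state $\mathit{cell}(c,a_0,a_1,r)$ leads to $\mathit{cell}(c,a_0,a_1,r+1)$.
4. Consider $\mathit{cell}((e,p,q),a_0,a_1,8)$. Put $q'=\delta(q,(a_e,a_{1-e}))$ if $p=L$, and $q'=q$ otherwise. This state leads to $\mathit{cell}((e,p,q'),a_0',a_1',1)$ for all $a_0',a_1'$. If $p\ne L$ or $q'\in F$, it also has an *exit* edge. The exit leads to $\mathit{open}(e,p+1,q')$ if $p<2L$, and to $\mathit{open}(1-e,1,q')$ if $p=2L$.

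The states $\mathit{open}(e,1,q)$ belong to $\Diamond$, and all others belong to $\Box$. If $\mathcal A$ is solitaire, the states of $\Diamond$ have only one successor, and we give them to $\Box$ too. The game has $O(L|Q|n^2)$ states.

A run from $s'$ splits into *rows*, each beginning at an open state. A row consists of an open state and a close state, which form its *marker*, followed by *cells* of eight states each. At this point we do not exclude an infinite last row. The letters $a_0$ of the cells spell the word on track 0, and the letters $a_1$ spell the word on track 1.

Number the rows from 0. *Round* $j$ consists of the rows $2Lj,\dots,2Lj+2L-1$. They have the phases $1,\dots,2L$, and $e=j\bmod2$. The row of phase $L$ is the *check row* of the round.

Let $q_j$ be the automaton state in the first close state of round $j$. For $j\ge1$ it is chosen from $C$ by $\Diamond$, and these are his only choices. The automaton state does not change before the check row. Therefore:

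$(*)$ If the cells played so far in the check row of round $j$ spell the old word $u$ and the new word $v$, then the exit is available iff $\delta^*(q_j,u\otimes v)\in F$.

Suppose that rows $i$ and $i+1$ both have $N$ cells, and hence length $w$. Write the rewards of row $i$ as
$$2L,\quad \beta_i-4L,\quad h_{i,1},\,-h_{i,1},\ \dots,\ h_{i,4N},\,-h_{i,4N}.$$
The window of length $w$ that starts at offset $o\in\{0,\dots,w-1\}$ of row $i$ then has the total
$$
\begin{cases}
-2L+\beta_i & \text{if } o\in\{0,1\},\\
-2L+\beta_{i+1} & \text{if } o=2x,\ 1\le x\le4N,\\
-2L+\beta_{i+1}+h_{i+1,x}-h_{i,x} & \text{if } o=2x+1,\ 1\le x\le 4N.
\end{cases}\tag{1}
$$

**Claim 12.** *If $\Box$ wins $\mathcal A$ at width $N$, she can keep the totals of all windows of length $w$ in $G'$ within $\{-2L,\,-2L+1\}$.*

*Proof.* She simulates her winning strategy. Once $q_j$ is known, that strategy provides $u_{j+1}$. In each row of round $j$ she plays exactly $N$ cells, with $u_j$ on the old track and $u_{j+1}$ on the new track. By $(*)$ she can leave the check row.

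By (1), it suffices to show that $\beta_{i+1}+h_{i+1,x}-h_{i,x}\in\{0,1\}$. Let $p$ be the phase of row $i+1$.

- If $p=1$, the track that was new becomes old, and keeps its word and its level $L$. The other track passes from level 0 to level 1. So every height grows by 0 or 1, and $\beta_{i+1}=0$.
- If $2\le p\le L$, both words and the old level are unchanged, and the new level grows by one. Again every height grows by 0 or 1, and $\beta_{i+1}=0$.
- If $p>L$, both words and the new level are unchanged, and the old level drops by one. So every height drops by 0 or 1, and $\beta_{i+1}=1$. ∎

For the converse, call a run from $s'$ *safe* if all its windows of length $w$ have total at least $-2L-g$.

**Claim 13.** *A safe run has infinitely many rows, each with exactly $N$ cells. Moreover, the new word in the check row of round $j$ equals the old word in the check row of round $j+1$.*

*Proof.* Group the positions of the run into pairs $(2t,2t+1)$. Each pair is either a marker, with sum at most $1-2L<0$, or has the rewards $h,-h$ with $0\le h\le L$.

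Let an open state occur at position $t$, which is necessarily even. The window on the positions $t+1,\dots,t+w$ consists of a close state, a number of complete pairs, and the first state of one more pair. Suppose that $\kappa$ of the complete pairs are markers, and that the last state has reward $y$. Then the total is at most
$$(1-4L)+\kappa(1-2L)+y.$$
If the last state is not open, then $y\le L$, and the total is at most $1-3L$. If $\kappa\ge1$, then $y\le2L$ shows that the total is at most $2-4L\le1-3L$. Since $L\ge g+2$, we have $1-3L<-2L-g$, so both cases contradict safety.

Hence the next open state occurs exactly at position $t+w$. The first assertion follows by induction, starting from $t=0$.

Now suppose that some track has level $L$ in rows $i$ and $i+1$, and that in some cell its letter changes from $a$ to $a'\ne a$. Then one of the two heights $Ha$ and $H(n-a)$ drops by at least $H$. By (1), some window has total at most $-2L+1-H=-2L-g-1$, a contradiction. So a track keeps its word for as long as its level is $L$.

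The new track of round $j$ has level $L$ in the phases $L,\dots,2L$ of that round. It is the old track of round $j+1$, where it has level $L$ in the phases $1,\dots,L$. This proves the second assertion. ∎

**Claim 14.** *If $\Box$ has a strategy $\sigma$ in $G'$ all of whose outcomes from $s'$ are safe, then she wins $\mathcal A$ at width $N$.*

*Proof.* While playing $\mathcal A$, she maintains a path of $G'$ consistent with $\sigma$. Every such path extends to a safe run, so Claim 13 applies to it.

She first follows $\sigma$ until the check row of round 0 is left. No choice of $\Diamond$ occurs on the way. She plays the old and the new word of this row as $u_0$ and $u_1$.

When $\Diamond$ announces $q_j$, she extends the path to the beginning of round $j$ and lets $\Diamond$ choose $q_j$ there. She follows $\sigma$ until the check row of round $j$ is left, and plays its new word as $u_{j+1}$.

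By Claim 13, each of these extensions is finite, all the words have length $N$, and the old word in the check row of round $j$ is $u_j$. Since the check row was left, $(*)$ gives $\delta^*(q_j,u_j\otimes u_{j+1})\in F$. ∎

*Boolean rewards.* Put $K=8L$. We obtain $G(\mathcal A,g)$ by replacing each state of $G'$ with a path of $K$ states. If the original reward is $r$, the first $r+4L$ states of the path get reward 1 and the others get reward 0. Incoming edges enter the first state of the path. The last state inherits the owner and the outgoing edges, and the other states belong to $\Box$. Let $s$ be the first state of the path for $s'$. The runs and strategies of the two games correspond to each other, and the construction takes polynomial time.

Fix a run of $G'$, and let $r_t\in[0,K]$ be its $t$-th reward increased by $4L$. Recall that $W=Kw$. In the expanded run, the window of length $W$ at position $Kt$ has the total
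$$X_t=r_t+\dots+r_{t+w-1}.$$
This is the total of the window of length $w$ at position $t$ in $G'$, increased by $4Lw=W/2$.

For $0\le i<K$, the window at position $Kt+i$ has the total
$$X_t+\min\{i,r_{t+w}\}-\min\{i,r_t\}.$$
The map $r\mapsto\min\{i,r\}$ is non-decreasing and 1-Lipschitz. So this total lies between $X_t$ and $X_t+r_{t+w}-r_t=X_{t+1}$.

If $\Box$ wins $\mathcal A$ at width $N$, Claim 12 lets her keep every $X_t$ in $\{T,T+1\}$. Then all window totals of the expanded run lie in $\{T,T+1\}$, which proves item 1.

Conversely, suppose that she achieves $\mathrm{Win}_{W,D}[T-g,W]$. Since $D$ divides $K$, the window at every position $Kt$ is constrained, and so $X_t\ge T-g$ for all $t$. All outcomes of the corresponding strategy in $G'$ are therefore safe, and Claim 14 proves item 2. ∎

**Proof of Theorem 9, item 3.** Let $\mathcal A$ be the solitaire system over a two-letter alphabet, with $C=\{q_0\}$, that accepts $u\otimes v$ iff $v\equiv u+1\pmod{2^{|u|}}$. Words are read as binary numbers, least significant digit first. Player $\Box$ wins at every width $N$, and every winning play passes through all $2^N$ words.

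Take the graph $G(\mathcal A,0)$, and put $c=2L$ and $W=8L(8N+2)$. The objective is achievable by Proposition 6. Suppose that a finite-memory strategy achieves it. A suffix of its outcome is determined by the current state and memory element, so the outcome has at most $|S|\cdot|\mathit{Mem}|$ distinct suffixes.

On the other hand, the proof of Claim 14 shows that the check rows of the outcome spell a winning play. The suffix that begins at a check row determines the new word of that row, so there are at least $2^N$ distinct suffixes. Since $|S|$ and $L$ are constants, $|\mathit{Mem}|\ge2^N/|S|=2^{\Omega(W)}$. ∎
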